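# Short Proofs for Structured Learning with Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference method that is adequate for prediction can be useless for learning. Kulesza and Pereira established this in two ways: a linear programming relaxation can make a separable problem unlearnable, and loopy belief propagation can make the perceptron diverge even when good parameters exist. We give a simpler proof of their result. The first half becomes a comparison of two sums. The second half, originally based on the asymptotics of a message recurrence, follows from one training instance on which the messages never change. We also prove both of their learning bounds from first principles. For the risk bound, one translation of a Gaussian integral replaces the PAC-Bayes theorem.

## 1 Introduction

Structured learners call inference repeatedly, and on graphs with cycles that inference is usually approximate. The central result of Kulesza and Pereira [1] is that approximation can defeat learning in two distinct ways. They present it as a pair of counterexamples, which we collect in one statement. The terms are defined below.

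**Theorem 1** (Sections 3 and 4 of [1]).

*(a) There is a separable problem on an associative Markov random field for which the linear programming (LP) relaxation has approximation ratio 3/2, but which is not algorithmically separable under that relaxation.*

*(b) There is a problem that is both separable and algorithmically separable under loopy belief propagation (LBP), but on which the perceptron with LBP errs at every step and its weights diverge.*

Most of the work lies in (b). The known proof derives a recurrence for three kinds of messages, finds that a ratio of their coefficients tends to about 1.089339, and tunes two training instances to that constant. We arrange instead for the initial messages to be a fixed point at every weight vector that matters. No recurrence or limit remains, and the example can be checked with small integers. This is our main simplification.

The two numbered theorems of [1] are positive results for LP-relaxed inference, and Section 5 proves both at full strength. The risk bound, whose proof is deferred in [1] to McAllester [3], receives a short direct proof built from known ideas. The mistake bound already has a one-line classical proof, which we include and do not improve.

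## 2 Setting

A pairwise Markov random field (MRF) on a graph $(V,E)$ assigns to a labeling $\mathbf y$ of an input $\mathbf x$ the probability

$$P(\mathbf y|\mathbf x)\propto\prod_{i\in V}\psi_i(y_i)\prod_{ij\in E}\psi_{ij}(y_i,y_j).$$

Each potential has the form $\exp(\mathbf w\cdot\mathbf f)$, where $\mathbf w\in\mathbb R^d$ is the weight vector and the feature vector $\mathbf f$ depends on the input, the clique and its labels. Let $\Phi(\mathbf x,\mathbf y)$ be the sum of these feature vectors. Exact inference maximizes the score $\mathbf w\cdot\Phi(\mathbf x,\mathbf y)$. A prediction incurs a loss $\mathcal L(\mathbf y|\mathbf x)\ge0$, and the risk is the expected loss for $\mathbf x\sim D$.

The structured perceptron [2] starts at $\mathbf w=\mathbf 0$. When inference returns $\hat{\mathbf y}$ in place of the correct labeling $\mathbf y$, it adds $\Phi(\mathbf x,\mathbf y)-\Phi(\mathbf x,\hat{\mathbf y})$ to $\mathbf w$.

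## 3 Loss of separability

**Definition 1** ([1]). *A problem is **separable** if some weight vector has zero risk under exact inference. It is **algorithmically separable** under an inference algorithm if some weight vector has zero risk under that algorithm.*

For Theorem 1(a) we keep the example of [1] and shorten its analysis.

### 3.1 Relaxed inference on a triangle

The three nodes of a triangle have label sets $\{A,B\}$, $\{B,C\}$ and $\{C,A\}$. Edge $ij$ scores $\lambda_{ij}>0$ if its endpoints agree, and zero otherwise. Any one edge can agree. No two can, because no label is available to all three nodes. The exact optimum is therefore $\max\lambda_{ij}$.

The relaxation maximizes $\sum\lambda_{ij}\mu_{ij}$ over nonnegative variables subject to

$$\sum_y\mu_i(y)\le1,\qquad \mu_{ij}\le\min\{\mu_i(c_{ij}),\mu_j(c_{ij})\},$$

where $c_{ij}$ is the label shared by $i$ and $j$. Any two edge variables sum to at most 1, by the constraint at their common node. All three thus sum to at most $3/2$, which gives the approximation ratio. Setting every variable to $1/2$ is feasible.

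### 3.2 Learning on the triangle

Let $\lambda_{ij}=w_{ij}x_{ij}$ with positive weights, and let $\mathbf x$ be uniform on $(4,3,3)$, $(3,4,3)$ and $(3,3,4)$. The loss is zero precisely for integral labelings that agree on the edge whose feature is 4.

*Proof of Theorem 1(a).* The weights $(1,1,1)$ separate the problem. Now take any positive weights, and let $W$ be their sum. Added over the three inputs, correct labelings score $4W$, while the all-halves point scores $\frac12(4+3+3)W=5W$. On some input, therefore, no correct labeling is optimal for the LP. □

## 4 Divergence despite separability

### 4.1 Loopy inference with constant messages

Max-product LBP starts from constant messages and repeats the update

$$m_{ij}(y_j)\propto\max_{y_i}\ \psi_{ij}(y_i,y_j)\,\psi_i(y_i)\prod_{k\in N(i)\setminus\{j\}}m_{ki}(y_i),$$

where $N(i)$ is the set of neighbors of $i$. Each node then takes the label maximizing its belief $\psi_i(y_i)\prod_{k\in N(i)}m_{ki}(y_i)$.¹ We use labels $\{0,1\}$ and break ties toward 0.²

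**Claim 1.** *Let $\psi_i(y_i)=e^{ay_i}$ and $\psi_{ij}(y_i,y_j)=e^{by_iy_j}$, where either $b=0$ or $b=-a\ge0$. Under any update schedule, the normalized messages never change. Every node receives label 1 if $a>0$, and label 0 otherwise.*

*Proof.* If the incoming messages are constant, then

$$m_{ij}(y_j)\propto\max\{1,\,e^{a+by_j}\}.$$

When $b=0$ this does not involve $y_j$, and when $b=-a\ge0$ it equals 1. So all messages stay constant, and each belief is proportional to $e^{ay_i}$. □

### 4.2 Learning with constant messages

The training set is a single instance: the complete graph on four nodes, with correct labeling $\mathbf 1=(1,1,1,1)$. Each of the four nodes has feature vector $y_i\,(-1,3)$. Each of the six edges has feature vector $y_iy_j\,(1,-2)$. In the notation of Claim 1,

$$a=-w_1+3w_2,\qquad b=w_1-2w_2 .$$

*Proof of Theorem 1(b).* At $\mathbf w^*=(2,1)$ we have $a=1$ and $b=0$. The score counts the nodes labeled 1, so exact inference returns $\mathbf 1$. By Claim 1, LBP does too. The problem is thus separable in both senses.

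At $\mathbf w=(2t,0)$ with $t\ge0$ we have $b=-a=2t$. By Claim 1, LBP returns the all-zero labeling, and the perceptron adds

$$\Phi(\mathbf 1)-\Phi(\mathbf 0)=4(-1,3)+6(1,-2)=(2,0).$$

Starting from the origin, it therefore errs at every step, and its weight vector after $t$ steps is $(2t,0)$. □

### 4.3 Discussion

At $(2t,0)$ the correct labeling already outscores the prediction by $4t$. The perceptron keeps widening this gap, and LBP never detects it. Increasing the second weight would repair the prediction. But the two labelings have the same second feature, so that weight is never updated.

In [1] the weights also move away from a separator. A small change reproduces this effect without any new message calculation. Let $s(\mathbf y)=\sum_{ij\in E}y_iy_j-\sum_iy_i$ be the first feature, and replace the second, clique by clique, with $s(\mathbf y)+s(\mathbf 1-\mathbf y)$.

- The new feature equals 2 at both $\mathbf 0$ and $\mathbf 1$, so the iterates are still $(2t,0)$.
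- A labeling with $k$ ones has $s=k(k-3)/2$, which is uniquely largest at $k=4$. Hence $(1,0)$ separates under exact inference.
- The vector $(-1,1)$ gives the potentials of $(1,0)$ with the labels exchanged. Hence it separates under LBP, by Claim 1.

The iterates have inner product $-2t$ with this last separator.

Our construction learns its edge potentials, whereas the one in [1] holds them fixed. The calculation there drops the maximum from the message update by assuming that the edge potentials dominate. Since the node parameters grow without bound, that assumption amounts to hard equality constraints along the infinite trajectory. Our potentials are positive and finite at every step.

## 5 Learning bounds for relaxed inference

Encode labelings by indicator vectors $\mathbf z\in\{0,1\}^\ell$, so that

$$\Phi(\mathbf x,\mathbf z)=\sum_{j=1}^{\ell}z_j\,\mathbf f_j(\mathbf x).$$

Let $\mathcal Z'(\mathbf x)$ be the vertex set of the relaxed polytope, which lies in $[0,1]^\ell$. Every valid labeling belongs to $\mathcal Z'(\mathbf x)$, since it is feasible and is an extreme point of the cube. Relaxed inference returns

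$$\mathrm{LP}_{\mathbf w}(\mathbf x)=\arg\max_{\mathbf z\in\mathcal Z'(\mathbf x)}\mathbf w\cdot\Phi(\mathbf x,\mathbf z).$$

Ties are broken by a fixed order, so positive scaling of $\mathbf w$ has no effect. All functions are assumed measurable.

### 5.1 Mistake bound

**Theorem 2** (Theorem 1 in [1]). *Let $(\mathbf x^i,\mathbf z^i)$ be a sequence of examples, $\mathbf w^*$ a unit vector and $\gamma>0$. Suppose that every difference $\mathbf d=\Phi(\mathbf x^i,\mathbf z^i)-\Phi(\mathbf x^i,\mathbf z)$ with $\mathbf z\in\mathcal Z'(\mathbf x^i)\setminus\{\mathbf z^i\}$ satisfies $\mathbf w^*\cdot\mathbf d\ge\gamma$ and $\|\mathbf d\|\le R$. Then the perceptron with LP-relaxed inference makes at most $R^2/\gamma^2$ mistakes.*

*Proof* (Novikoff [7], Collins [2]). Let $\mathbf d_1,\dots,\mathbf d_k$ be the first $k$ updates, and let $\mathbf w_t=\sum_{r<t}\mathbf d_r$. The correct labeling is feasible for the LP, so $\mathbf w_t\cdot\mathbf d_t\le0$. Hence

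$$(k\gamma)^2\le\Big(\mathbf w^*\cdot\sum_t\mathbf d_t\Big)^2\le\Big\|\sum_t\mathbf d_t\Big\|^2=\sum_t\big(\|\mathbf d_t\|^2+2\mathbf w_t\cdot\mathbf d_t\big)\le kR^2.\qquad\square$$

### 5.2 Risk bound

Now suppose that $\mathcal L(\mathbf z|\mathbf x)\in[0,1]$ is defined on all of $\mathcal Z'(\mathbf x)$, and that $\|\mathbf f_j(\mathbf x)\|\le R$ for all $j$ and $\mathbf x$, where $R>0$. For a sample $S=(\mathbf x^1,\dots,\mathbf x^m)$, the margin-based empirical risk of [1] is

$$\hat{\mathcal R}(\mathbf w,S)=\frac1m\sum_{i=1}^m\max_{\mathbf z\in H_{\mathbf w}(\mathbf x^i)}\mathcal L(\mathbf z|\mathbf x^i),$$

$$H_{\mathbf w}(\mathbf x)=\big\{\mathbf z'\in\mathcal Z'(\mathbf x):\ \mathbf w\cdot\big(\Phi(\mathbf x,\mathrm{LP}_{\mathbf w}(\mathbf x))-\Phi(\mathbf x,\mathbf z')\big)\le\|\mathrm{LP}_{\mathbf w}(\mathbf x)-\mathbf z'\|_1\big\}.$$

Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^d$, and put

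$$B=R^2\|\mathbf w\|^2,\qquad \alpha=R\sqrt{2\ln(2\ell m/B)} .$$

Let $Q(\mathbf w)$ be the law of $\mathbf w+\mathbf g/\alpha$. It yields the same predictions as $\alpha\mathbf w+\mathbf g$, which is McAllester's perturbation ([3]; see [8, Theorem 1] for the normalization $R=1$).³

**Theorem 3** (Theorem 2 in [1]). *Let $m\ge2$ and $0<\delta<1$. With probability at least $1-\delta$ over $S\sim D^m$, every $\mathbf w$ satisfies*

$$E_{\mathbf x\sim D,\,\mathbf w'\sim Q(\mathbf w)}\,\mathcal L(\mathrm{LP}_{\mathbf w'}(\mathbf x)|\mathbf x)\le\hat{\mathcal R}(\mathbf w,S)+\sqrt{\frac{B\ln(2\ell m/B)+\ln(\sqrt m/\delta)}{2(m-1)}}+\frac Bm .$$

The statement in [1] has the larger term $\ln(m/\delta)$ in place of $\ln(\sqrt m/\delta)$. The idea of the proof is to treat the parameter of the exponential moment as one more Gaussian coordinate. A single translation then selects both that parameter and the weight vector.

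*Proof.* For $\mathbf u\in\mathbb R^d$, define the generalization gap

$$\Delta(\mathbf u)=E_{\mathbf x\sim D}\,\mathcal L(\mathrm{LP}_{\mathbf u}(\mathbf x)|\mathbf x)-\frac1m\sum_i\mathcal L(\mathrm{LP}_{\mathbf u}(\mathbf x^i)|\mathbf x^i).$$

Independence and Hoeffding's lemma⁴ give $E_S\,e^{\lambda\Delta(\mathbf u)}\le e^{\lambda^2/(8m)}$ for all real $\lambda$. Let $\xi$ be a standard Gaussian scalar independent of $\mathbf g$, let $c=2\sqrt{m-1}$, and set

$$M=E_{\xi,\mathbf g}\,e^{c\,\xi\,\Delta(\mathbf g)} .$$

Exchanging expectations gives $E_SM\le E_\xi\,e^{(m-1)\xi^2/(2m)}=\sqrt m$. By Markov's inequality, $M\le\sqrt m/\delta$ with probability at least $1-\delta$. This event does not involve $\mathbf w$. Fix a sample in it.

Given $\mathbf w$, put $\mathbf v=\alpha\mathbf w$, $\bar\Delta=E_{\mathbf g}\Delta(\mathbf v+\mathbf g)$ and $t=c\bar\Delta$. Translate the variables of integration in $M$ by $(t,\mathbf v)$ and apply Jensen's inequality:

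$$\begin{aligned}
\ln M&=\ln E_{\xi,\mathbf g}\exp\Big(c(t+\xi)\Delta(\mathbf v+\mathbf g)-t\xi-\mathbf v\cdot\mathbf g-\tfrac12t^2-\tfrac12\|\mathbf v\|^2\Big)\\
&\ge ct\bar\Delta-\tfrac12t^2-\tfrac12\|\mathbf v\|^2\\
&=2(m-1)\bar\Delta^2-B\ln(2\ell m/B).
\end{aligned}$$

So $\bar\Delta$, the difference between the true and empirical losses under $Q(\mathbf w)$, is at most the square root in the theorem.

It remains to bound the empirical loss, which we do as in [3]. Fix $\mathbf x$, and let $\mathbf z=\mathrm{LP}_{\mathbf w}(\mathbf x)$ and $\mathbf z'=\mathrm{LP}_{\alpha\mathbf w+\mathbf g}(\mathbf x)$. Optimality of $\mathbf z'$ gives

$$\alpha\mathbf w\cdot\big(\Phi(\mathbf x,\mathbf z)-\Phi(\mathbf x,\mathbf z')\big)\le\sum_j(z'_j-z_j)\,\mathbf g\cdot\mathbf f_j(\mathbf x)\le\|\mathbf z-\mathbf z'\|_1\max_j|\mathbf g\cdot\mathbf f_j(\mathbf x)| .$$

Thus $\mathbf z'\in H_{\mathbf w}(\mathbf x)$ unless some $|\mathbf g\cdot\mathbf f_j(\mathbf x)|$ exceeds $\alpha$. Each $\mathbf g\cdot\mathbf f_j(\mathbf x)$ is a centered Gaussian of variance at most $R^2$, so this exception has probability at most $2\ell e^{-\alpha^2/(2R^2)}=B/m$. Since losses lie in $[0,1]$, the empirical loss under $Q(\mathbf w)$ is at most $\hat{\mathcal R}(\mathbf w,S)+B/m$. Adding $\bar\Delta$ completes the proof. □

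## 6 Related work

The results, the definitions and the triangle are due to Kulesza and Pereira [1]. Their LBP example builds on the diamond graph of Wainwright, Jaakkola and Willsky [4], and we know of no simpler earlier proof of Theorem 1(b). It is well known that max-product fixed points can be viewed as reparameterizations and need not give the optimal labeling [5]. Claim 1 is an elementary case of this. What we add is a choice of features that keeps the whole learning trajectory, as well as a separator, at such fixed points. Huang, Fayong and Guo [6] explain perceptron failure under inexact search by updates in which the correct output already outscores the prediction. Section 4.3 uses their explanation.

Gaussian perturbations entered margin bounds through work such as that of Langford and Shawe-Taylor [10]. The structured version is McAllester's [3], and Honorio and Jaakkola [8] reproduce its proof. Both invoke the general PAC-Bayes theorem, for which Maurer [11] and Audibert [12] give concise proofs. Our argument avoids relative entropy, binomial estimates and the integration of tail bounds, but its ingredients have clear precedents. The translation step is the Gaussian case of the usual change of measure. Averaging over $\xi$ is the method of mixtures [13], which Kuzborskij and Szepesvári [14] applied to PAC-Bayes bounds. The constants $\sqrt m$ and $m-1$ also occur in known sub-Gaussian bounds [15]. Relative to these last arguments our saving is modest: the change of measure and the choice of the exponential parameter become one step.

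## 7 Conclusion

Both failures of learning under approximate inference have short explanations. On the triangle, a fractional point beats the correct labelings on average. On the four-node clique, LBP never leaves its initial messages, and the perceptron repeats one update forever. The positive results hold because relaxed inference maximizes exactly over a fixed set containing the valid labelings, a property that LBP lacks.

## Footnotes

¹ This is the standard belief, which is exact on trees. The formula printed in [1] omits the factor $\psi_i$.

² In our examples, beliefs tie only at $\mathbf w=\mathbf 0$, where all potentials equal 1. Any other deterministic tie rule is handled by giving the name 0 to the label it selects there at each node.

³ The formula defines $Q(\mathbf w)$ for $0<B<2\ell m$. For larger $B$ the term $B/m$ already exceeds every loss, so there is nothing to prove. For $\mathbf w=\mathbf 0$, take $Q$ to be the standard Gaussian and read $B\ln(2\ell m/B)$ as 0. The proof then applies with $\mathbf v=\mathbf 0$, and the bound on the empirical loss is immediate because $H_{\mathbf 0}(\mathbf x)=\mathcal Z'(\mathbf x)$.

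⁴ The lemma [9] states that $\kappa(\lambda)=\ln E\,e^{\lambda(X-EX)}\le\lambda^2/8$ for a random variable $X\in[0,1]$ and all real $\lambda$. Indeed, $\kappa(0)=\kappa'(0)=0$, and $\kappa''$ is the variance of $X$ under an exponentially tilted law, hence at most $1/4$.
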